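\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{proposition}{{\bf Proposition}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\def\inprob{\,{\buildrel p \over \rightarrow}\,}

\begin{document}

\title{A short consistency proof for robust regression estimators\\
of individualized treatment rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\it Abstract:}
The best treatment for a patient depends on the contrast between treatments and not on the baseline outcome, so an estimated treatment rule should survive a wrong baseline model. Xiao, Zhang and Lu showed that regression with the pinball, Huber or $\epsilon$-insensitive loss has this property. In this paper, we give a short and self-contained proof of their result. It rests on one observation: an error in the contrast adds mean-zero noise to the residual, and such noise increases a convex loss. The proof has three features: first, it covers all nonconstant convex Lipschitz losses at once, with no case analysis; second, it uses the law of large numbers at finitely many points in place of an argmax theorem; third, it does not need a strictly convex criterion, and so applies to linear working models.\par

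\vspace{9pt}
\noindent {\it Key words and phrases:} Consistency; Convex loss; Individualized treatment rules; Jensen's inequality; Quantile regression.
\end{quotation}

\section{Introduction}

A drug that helps one patient may do little for another. An individualized treatment rule responds to this by choosing a treatment from the patient's covariates. With two treatments, the best choice is determined by the sign of a contrast function. The remaining dependence of the outcome on the covariates, called the baseline, is a nuisance and is often hard to model.

A-learning \citep{murphy,robins} estimates the contrast without requiring a correct baseline model, and \citet{lzz} obtained the same protection from a least squares fit in which the treatment is centered at its propensity score. To accommodate heavy tails, \citet{xzl}, henceforth XZL, replaced the squared loss by a robust one. Their main result (Theorem 1) is that the pinball loss gives a consistent estimator of the contrast even if the baseline model is wrong and the error has no mean. Their Theorem 3 does the same for two further losses. Later, \citet{lwt} showed, for the squared and absolute losses, that the true contrast minimizes a more general weighted population criterion.

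A simple example shows why such results hold. Let treatment be assigned by a fair coin, and use the absolute loss. Suppose that a patient's residual under the true contrast is $t$; this number includes the whole error of the baseline model. If the contrast is wrong by $c$, the residual becomes $t-c/2$ or $t+c/2$ according to the coin, and the average loss is
\[
\tfrac12|t-c/2|+\tfrac12|t+c/2|=\max(|t|,|c|/2).
\]
Thus a wrong contrast never helps, whatever the baseline error may be, and it hurts whenever $t$ is near zero. In this paper, we turn this example into a complete proof of both theorems of XZL.

Section 2 describes the estimator and compares the existing argument with the new one. Section 3 states the theorem, and Section 4 closes with some comments. The entire proof is in Appendix A. Appendix B, on which the proof does not depend, compares our convexity condition with that of XZL.

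\section{Framework: Robust Regression for Treatment Rules}

\subsection{Notation and Assumptions}

We observe covariates $X$, a treatment $A\in\{0,1\}$ and a real outcome $Y$. As in XZL, the propensity score $\pi(X)=\Pr(A=1\mid X)$ is known, $0<\pi(X)<1$, and
\begin{equation}\label{eq:model}
Y=\varphi_0(X)+\{A-\pi(X)\}C(X;\beta_0)+\epsilon,\qquad \epsilon\perp A\mid X.
\end{equation}
The optimal rule assigns treatment 1 when $C(X;\beta_0)>0$. The baseline $\varphi_0$ is arbitrary and need not belong to the working model $\varphi(\cdot\,;\gamma)$. For $\theta=(\beta,\gamma)$ in $\Theta=\mathcal B\times\Gamma\subset\R^d$, write
\[
e(\theta)=Y-\varphi(X;\gamma)-\{A-\pi(X)\}C(X;\beta)
\]
for the residual, and $e_i(\theta)$ for its value at the $i$th observation. The estimator $\hat\theta=(\hat\beta,\hat\gamma)$ is any minimizer over $\Theta$ of
\[
L_n(\theta)=\frac1n\sum_{i=1}^n M\{e_i(\theta)\}.
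\]
We allow any loss $M:\R\to[0,\infty)$ with the following property.
\begin{itemize}
\item[(M)] $M$ is convex, Lipschitz and nonconstant, and attains its minimum at $0$.
\end{itemize}
The three losses of XZL all satisfy (M). They are the pinball loss $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$ with $0<\tau<1$, the Huber loss $H_\alpha(t)=\max_{|s|\le\alpha}(st-s^2/2)$ with $\alpha>0$, and the $\epsilon$-insensitive loss, which we write as $J_\kappa(t)=\max(0,|t|-\kappa)$ with $\kappa>0$.

\subsection{Existing Argument: Case Analysis and an Argmax Theorem}

The proof of XZL has two steps. The first identifies the minimizer of the population criterion by splitting an increment of the loss into a linear term and a nonnegative remainder. The splitting is derived anew for each loss: in six cases for the pinball loss, where it is a form of the identity of \citet{knight}, in four for the Huber loss, and in three for the $\epsilon$-insensitive loss. That the remainder has strictly positive expectation is left for the reader to check.

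The second step cites an argmax theorem. For convex criteria, results of this kind are given by \citet{haberman}, \citet{niemiro} and \citet{hp}; see \citet{brunel} for a recent treatment with constraints. The usual proof first upgrades pointwise convergence of convex functions to uniform convergence on compact sets.

\subsection{New Argument: Convexity Used Twice}

We base each step on the inequality that defines convexity. For the first step, we hold $(X,\epsilon)$ fixed and average over $A$. The two possible residuals then average to the residual under the true contrast, so no expansion of the loss is needed (Lemma~\ref{lem:jensen}). Conditional Jensen inequalities were used in a similar way by \citet{liduan}, for regression with a misspecified link.

For the second step, we note that a distant minimizer would make the criterion small at all midpoints between itself and a small simplex at the target. One of those midpoints belongs to a fixed finite grid, where the law of large numbers rules this out (Lemma~\ref{lem:grid}). The conclusion of this lemma is of a standard type, and grids appear in the proof of the convexity lemma of \citet{pollard}. Here the grid locates the minimizer directly, and no uniform approximation is proved or used.

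\section{Asymptotic Properties: Consistency for All Three Losses}

The regularity conditions are listed in Appendix A. Conditions (A1)--(A6) and (A8) are those of XZL, and (A7$'$) takes the place of their strict convexity condition (A7). The target is $\theta_0=(\beta_0,\gamma^*)$, where $\gamma^*$ is the best baseline parameter, defined in (A6).

\begin{theorem}\label{thm:main}
Assume model \eqref{eq:model} and conditions (A1)--(A6), (A7$'$) and (A8). If $M$ satisfies (M), then $\hat\theta\inprob\theta_0$. In particular, $\hat\beta\inprob\beta_0$ for every pinball, Huber and $\epsilon$-insensitive loss.
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item No moment of $\epsilon$ or $\varphi_0(X)$ is required. The working models need not be linear, and $\Theta$ need not be bounded.
\item Theorem~\ref{thm:main} contains Theorems 1 and 3 of XZL, since their conditions imply (A7$'$); see Appendix B. Removing the word ``strictly'' matters in practice. With linear working models and the pinball loss, $L_n$ is piecewise linear, so it is convex but not strictly convex.
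\item If every $L_n$ is convex almost surely, the same proof with the strong law of large numbers gives $\hat\theta\to\theta_0$ almost surely.
\end{enumerate}

\section{Discussion}

The proof assigns a separate role to each feature of the method. Centering the treatment and using a convex loss protect against a wrong baseline. The Lipschitz property protects against heavy tails, because it bounds differences of losses by quantities free of $\epsilon$. The formula for the loss plays no part.

The argument also covers the extension to $K$ treatments suggested by XZL, provided each has positive propensity $\pi_k(X)$. Errors $c_1,\dots,c_{K-1}$ in the contrasts shift the residual by $-\sum_{k<K}\{1(A=k)-\pi_k(X)\}c_k$. Given $(X,\epsilon)$, this shift has mean zero, and it takes both signs unless every $c_k$ vanishes. The proof of Lemma~\ref{lem:jensen} uses nothing else about the treatment.

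\section*{Appendix A: Proof of Consistency}

Put $\Delta C(x;\beta)=C(x;\beta)-C(x;\beta_0)$, and fix any $\gamma'\in\Gamma$.

\medskip
\noindent\textbf{Regularity conditions:}
\begin{itemize}
\item[(A1)] The vectors $(Y_i,X_i,A_i,\epsilon_i)$ are independent copies of $(Y,X,A,\epsilon)$.
\item[(A2)] $\epsilon\perp A\mid X$.
\item[(A3)] $\Delta C(X;\beta)$ is integrable for each $\beta\in\mathcal B$.
\item[(A4)] $\Pr\{\Delta C(X;\beta)\ne0\}>0$ whenever $\beta\neq\beta_0$.
\item[(A5)] $\varphi(X;\gamma)$ is integrable for each $\gamma\in\Gamma$.
\item[(A6)] The limit in probability $G_2(\gamma)$ of $L_n(\beta_0,\gamma)-L_n(\beta_0,\gamma')$ is minimized at exactly one point $\gamma^*$.
\item[(A7$'$)] $\Theta$ is convex, and $L_n$ is convex on $\Theta$ with probability tending to one. If $\theta_0$ is a boundary point of $\Theta$, then also $\theta_0$ has a compact neighborhood in $\Theta$, and $\theta\mapsto e(\theta)-e(\theta_0)$ is continuous in $L^1$.
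\item[(A8)] For almost every $x$, the law of $\epsilon$ given $X=x$ has a density that is positive on $\R$.
\end{itemize}

If $\ell$ is a Lipschitz constant of $M$, then
\begin{equation}\label{eq:lip}
|M\{e(\theta)\}-M\{e(\tilde\theta)\}|\le \ell\,|e(\theta)-e(\tilde\theta)|,\qquad \theta,\tilde\theta\in\Theta.
\end{equation}
The outcome $Y$ cancels on the right side, which is therefore integrable by (A3) and (A5). Hence
\[
G(\theta)=\E\big[M\{e(\theta)\}-M\{e(\theta_0)\}\big]
\]
is finite on $\Theta$.

\begin{lemma}\label{lem:jensen}
$G(\beta,\gamma)>G(\beta_0,\gamma)$ for every $\beta\ne\beta_0$ and every $\gamma$.
\end{lemma}

\begin{proof}
Let $R=e(\beta_0,\gamma)=\epsilon+\varphi_0(X)-\varphi(X;\gamma)$, so that $e(\beta,\gamma)=R-\{A-\pi(X)\}\Delta C(X;\beta)$. By (A2), $\Pr(A=1\mid X,\epsilon)=\pi(X)$. Conditioning on $(X,\epsilon)$ thus gives $G(\beta,\gamma)-G(\beta_0,\gamma)=\E\,h_X(R)$, where, with $p=\pi(x)$ and $c=\Delta C(x;\beta)$,
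\[
h_x(t)=p\,M\{t-(1-p)c\}+(1-p)\,M(t+pc)-M(t).
\]
By convexity, $h_x\ge0$.

Since $M$ is nonconstant, its interval of minimizers has a finite endpoint $t_0$. If $c\neq0$, the points $t_0-(1-p)c$ and $t_0+pc$ lie strictly on opposite sides of $t_0$, so one of them is not a minimizer. Hence the continuous function $h_x$ is positive at $t_0$, and so on an interval around $t_0$. By (A8), $\E\{h_X(R)\mid X=x\}>0$ for almost every $x$ with $c\ne0$. These $x$ have positive probability by (A4).
\end{proof}

\begin{lemma}\label{lem:grid}
Let $\Theta\subset\R^d$ be a convex set containing $0$, and let $f:\Theta\to\R$ be positive away from $0$ and continuous on a compact neighborhood of $0$ in $\Theta$. Let $f_n$ be random functions on $\Theta$, convex with probability tending to one, with $f_n(0)=f(0)=0$ and $f_n(\theta)\inprob f(\theta)$ for each $\theta$. If $f_n(\hat\theta_n)\le0$, then $\hat\theta_n\inprob0$.
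\end{lemma}

\begin{proof}
We may assume that $\Theta$ spans $\R^d$. For any small enough $r>0$, the shell $S=\{\theta\in\Theta:r\le\|\theta\|\le2r\}$ is compact and $f$ is continuous on it, so $f\ge m$ on $S$ for some $m>0$. Take a $d$-dimensional simplex $T\subset\Theta$ with a vertex at $0$, and shrink it until $\|v\|\le r$ and $f(v)<m$ at each vertex $v$. Take a grid $\Lambda=\eta\mathbb Z^d$ fine enough to meet every translate of $\frac12T$. Since $S\cap\Lambda$ is finite, the following holds with probability tending to one:
\[
f_n\text{ is convex},\qquad f_n<m\text{ at the vertices of }T,\qquad f_n>m/2\text{ on }S\cap\Lambda.
\]
On this event, $f_n<m$ throughout $T$. Suppose also that $\|\hat\theta_n\|\ge3r$. The point $u$ of norm $3r$ on the segment from $0$ to $\hat\theta_n$ has $f_n(u)\le0$. Choose $v\in T$ with $z=(u+v)/2\in\Lambda$. Then $z\in S\cap\Lambda$, and yet
\[
f_n(z)\le\tfrac12f_n(u)+\tfrac12f_n(v)<m/2,
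\]
a contradiction. Thus $\Pr(\|\hat\theta_n\|\ge3r)\to0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
\begin{proof}
Let $G_n(\theta)=L_n(\theta)-L_n(\theta_0)$. Then $G_n(\hat\theta)\le0$, and $G_n(\theta)\inprob G(\theta)$ for each $\theta$ by the law of large numbers. In particular $G(\beta_0,\gamma)=G_2(\gamma)-G_2(\gamma^*)$, so (A6) and Lemma~\ref{lem:jensen} give $G(\theta)>0$ for $\theta\ne\theta_0$.

Also, $G$ is continuous on a compact neighborhood of $\theta_0$ in $\Theta$. For an interior point $\theta_0$, this is because $G$ inherits convexity from $G_n$, and a finite convex function is continuous in the interior of its domain \citep[Theorem 10.1]{rock}. For a boundary point, it follows from \eqref{eq:lip} and (A7$'$). Now move the origin to $\theta_0$ and apply Lemma~\ref{lem:grid} to $G_n$ and $G$.
\end{proof}

\section*{Appendix B: Additional Results on the Convexity Condition}

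Condition (A7) of XZL asks that $L_n$ be strictly convex on $\Theta$, which presupposes that $\Theta$ is convex. It plainly implies (A7$'$) when $\theta_0$ is an interior point. XZL do not discuss boundary points, so we check here that the boundary clause of (A7$'$) loses nothing.

\begin{proposition}\label{prop:convex}
Let $M$ be one of the three losses of XZL, let $\Theta$ be convex, and assume (A1)--(A6) and (A8). Fix $n$.
\begin{enumerate}
\item[(a)] If $L_n$ is almost surely convex, then $\theta\mapsto e(\theta)-e(\theta_0)$ is continuous in $L^1$.
\item[(b)] If $L_n$ is almost surely strictly convex, then $\Theta$ is a single point.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix distinct $\theta_1,\theta_2\in\Theta$ and $0<\lambda<1$. For a function $F$ on $\Theta$, write
\[
DF=\lambda F(\theta_1)+(1-\lambda)F(\theta_2)-F\{\lambda\theta_1+(1-\lambda)\theta_2\}.
\]
The average $\xi=n^{-1}\sum_iDe_i$ depends only on the $(X_i,A_i)$; condition on these. Each of the three losses is affine far to the right, with slope $s_+>0$, and far to the left, with slope $s_-<0$. By (A1), (A2) and (A8), with positive conditional probability all $3n$ residuals in $DL_n$ fall in the right-hand region, and then $DL_n=s_+\xi$. Likewise $DL_n=s_-\xi$ with positive conditional probability. These two values cannot both be positive, which proves (b).

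Under the hypothesis of (a) both values are nonnegative, so $\xi=0$ almost surely. As the $De_i$ are independent and identically distributed, $De=0$ almost surely. Thus $\theta\mapsto e(\theta)-e(\theta_0)$ is an affine map from a finite-dimensional convex set into $L^1$, and such a map is continuous.
\end{proof}

By (b), condition (A7) taken literally implies (A7$'$), but it leaves nothing to estimate. The useful reading of (A7) is almost sure convexity. By (a), that reading implies (A7$'$) whenever $\theta_0$ has a compact neighborhood in $\Theta$, and in particular whenever $\Theta$ is open or closed.

Under this reading some restriction on $\Theta$ is unavoidable. Take $\Gamma=\{0\}$, $\varphi=\varphi_0=0$, $\pi=1/2$, $M=\rho_{1/2}$, and a standard normal $\epsilon$ independent of $(X,A)$. Let
\[
\mathcal B=\{(b_1,b_2):b_1>0\}\cup\{(0,0)\},\qquad C\{x;(b_1,b_2)\}=b_1,\qquad\beta_0=(0,0).
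\]
Then (A1)--(A6) and (A8) hold and $L_n$ is convex. For odd $n$, the median $\mu_n$ of the ratios $Y_i/(A_i-1/2)$ is positive with probability $1/2$. In that case $\hat\beta=(\mu_n,1)$ minimizes $L_n$, so this choice of minimizer is inconsistent.

\begin{thebibliography}{99}

\bibitem[Brunel(2025)]{brunel}
Brunel, V.-E. (2025). Asymptotics of constrained $M$-estimation under convexity. arXiv:2511.04612.

\bibitem[Haberman(1989)]{haberman}
Haberman, S. J. (1989). Concavity and estimation. {\it Annals of Statistics}, 17, 1631--1661.

\bibitem[Hjort and Pollard(1993)]{hp}
Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

\bibitem[Knight(1998)]{knight}
Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. {\it Annals of Statistics}, 26, 755--770.

\bibitem[Li and Duan(1989)]{liduan}
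Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. {\it Annals of Statistics}, 17, 1009--1052.

\bibitem[Li et~al.(2021)]{lwt}
Li, R., Wang, H., and Tu, W. (2021). Robust estimation of heterogeneous treatment effects using electronic health record data. arXiv:2105.03325.

\bibitem[Lu et~al.(2013)]{lzz}
Lu, W., Zhang, H. H., and Zeng, D. (2013). Variable selection for optimal treatment decision. {\it Statistical Methods in Medical Research}, 22, 493--504.

\bibitem[Murphy(2003)]{murphy}
Murphy, S. A. (2003). Optimal dynamic treatment regimes. {\it Journal of the Royal Statistical Society, Series B}, 65, 331--355.

\bibitem[Niemiro(1992)]{niemiro}
Niemiro, W. (1992). Asymptotics for $M$-estimators defined by convex minimization. {\it Annals of Statistics}, 20, 1514--1533.

\bibitem[Pollard(1991)]{pollard}
Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. {\it Econometric Theory}, 7, 186--199.

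\bibitem[Robins(2004)]{robins}
Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In {\it Proceedings of the Second Seattle Symposium in Biostatistics}, 189--326. Springer.

\bibitem[Rockafellar(1970)]{rock}
Rockafellar, R. T. (1970). {\it Convex Analysis}. Princeton University Press.

\bibitem[Xiao et~al.(2016)]{xzl}
Xiao, W., Zhang, H. H., and Lu, W. (2016). Robust regression for optimal individualized treatment rules. arXiv:1604.03648. Published in {\it Statistics in Medicine}, 38 (2019), 2059--2073. Our comparisons and numbering refer to the arXiv version.

\end{thebibliography}

\end{document}
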